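# A Short Proof of Lebanon's Characterization of Conditional Information Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Lebanon determined all Riemannian metrics on the cones of positive conditional models that are invariant under congruent embeddings by a Markov morphism. We give a short, self-contained proof of his theorem and its converse. Every model with rational proportions shares a constant refinement with the constant $2\times2$ model of the same mass. Symmetry at this refinement shows that the metric has the required form at both models, with the same coefficients. This replaces the recurrences in the dimensions and the case-by-case pull-back computations of the original proof.

## 1 Introduction

The Fisher metric owes its place in information geometry largely to a uniqueness property. Čencov (1982) showed that, up to scale, no other metric on the finite probability simplices survives the splitting of outcomes in fixed proportions. Campbell (1986) found all metrics with this property on the cones of positive measures, and Lebanon (2004, 2005) solved the corresponding problem for conditional models. Montúfar, Rauh and Ay (2014) determined when Lebanon's formula is positive definite, and treated a different class of maps by a method similar to his.

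Lebanon's argument, the only proof of his theorem known to us, distinguishes three types of metric coefficient. For each type it derives and solves a recurrence describing how the value at a constant matrix depends on the numbers of rows and columns. It then transports that value to rational matrices by counting terms in a pull-back. This takes six evaluations of fourfold sums, and the converse takes three more.

We show that a single identity, which is needed for the converse anyway, can replace all nine. The idea is to embed the model under study and a fixed $2\times2$ reference model into *the same* constant matrix. There the unknown metric agrees with an explicit invariant form, so it agrees with that form at both models. The dependence on the dimensions never has to be studied.

Several ingredients are inherited. The use of permutations, rational points and continuity goes back to Čencov and Campbell. Propositions 2 and 3 are variants of steps in Lebanon's proof and are proved here in full. For unconditional models, comparison with known invariant tensors appears in Ay et al. (2015) and Schwachhöfer et al. (2017), and matching coefficients between uniform distributions of different sizes is a standard step (see Campbell, 1986, or the appendix of Nagaoka, 2023). Our contribution is to obtain the whole conditional theorem from one common refinement.

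Sections 2 and 3 define the manifolds and the embeddings. Section 4 contains the proof, and Section 5 discusses its hypotheses.

## 2 Conditional Manifolds and Their Metrics

Let $\mathbb{R}_+=(0,\infty)$. A non-normalized conditional model with $k\ge1$ explanatory values and $m\ge2$ responses is a matrix $M\in\mathbb{R}_+^{k\times m}$. Tangent vectors at $M$ are arbitrary real $k\times m$ matrices, with the matrix units $\partial_{ab}$ as a basis. A Riemannian metric is an inner product $g_M$ on these vectors that depends smoothly on $M$.

For any matrix $u$ we write

$$u_{a+}=\sum_b u_{ab},\qquad u_{++}=\sum_{a,b}u_{ab}.$$

For a model we also use Lebanon's notation $|M_a|=M_{a+}$ and $|M|=M_{++}$, and call $|M|$ the *mass*. The model is *normalized* if every row sum is 1. It has *rational proportions* if $M/|M|$ has rational entries. Finally, $U_N(t)$ denotes the constant $N\times N$ model of mass $t$, whose entries all equal $t/N^2$.

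## 3 Congruent Embeddings

The maps in the theorem split each entry within its row, and then split each row into proportional copies.

**Definition 1.** *A splitting matrix is a non-negative matrix whose rows sum to 1 and whose columns each contain exactly one non-zero entry.*

These are Lebanon's $\mathcal A$-stochastic matrices, where $\mathcal A$ is the partition formed by the supports of the rows.

**Definition 2.** *Splitting matrices $R\in\mathbb{R}^{k\times l}$ and $Q^{(1)},\dots,Q^{(k)}\in\mathbb{R}^{m\times n}$ define a linear map*

$$f(u)_{ij}=\sum_{a,b}R_{ai}\,Q^{(a)}_{bj}\,u_{ab}$$

*that takes $\mathbb{R}_+^{k\times m}$ into $\mathbb{R}_+^{l\times n}$. Such a map is a congruent embedding by a Markov morphism, or an embedding for short.*

Given $(i,j)$, exactly one $a$ has $R_{ai}>0$, and then exactly one $b$ has $Q^{(a)}_{bj}>0$. We say that row $i$ *descends* from row $a$, and entry $(i,j)$ from entry $(a,b)$. For these indices,

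$$f(u)_{ij}=R_{ai}Q^{(a)}_{bj}\,u_{ab},\qquad f(u)_{i+}=R_{ai}\,u_{a+},\qquad f(u)_{++}=u_{++}.\tag{1}$$

The last two identities hold because the rows of $Q^{(a)}$ and $R$ sum to 1.

**Definition 3.** *A family $g$ of bilinear forms $g_M$, one for each model of each size, is invariant if*

$$g_M(u,v)=g_{f(M)}\big(f(u),f(v)\big)\tag{2}$$

*for every embedding $f$ and all $M,u,v$ of the appropriate size.*

A linear map is its own differential. For metrics, (2) is therefore Lebanon's requirement that every embedding be an isometry (onto its image).

## 4 The Characterization of Invariant Metrics

For $\theta=(\alpha,\beta,\gamma)\in\mathbb{R}^3$, define a family of bilinear forms by

$$G^\theta_M(u,v)=\alpha\,u_{++}v_{++}+\beta\,|M|\sum_a\frac{u_{a+}v_{a+}}{M_{a+}}+\gamma\,|M|\sum_{a,b}\frac{u_{ab}v_{ab}}{M_{ab}}.\tag{3}$$

**Proposition 1.** *Every family $G^\theta$ is invariant.*

*Proof.* Apply an embedding to $M,u,v$ and use (1). The totals $|M|,u_{++},v_{++}$ do not change. The descendants of row $a$ contribute

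$$\sum_{i:\,R_{ai}>0}\frac{(R_{ai}u_{a+})(R_{ai}v_{a+})}{R_{ai}M_{a+}}=\frac{u_{a+}v_{a+}}{M_{a+}}$$

to the sum over rows, because the weights $R_{ai}$ add up to 1. The same cancellation applies to the descendants of entry $(a,b)$ in the sum over entries, because their weights $R_{ai}Q^{(a)}_{bj}$ also add up to 1. □

### 4.1 Two Useful Transformations

Permutations determine the shape of an invariant family at a constant model.

**Proposition 2.** *Let $g$ be invariant, and let $U=U_N(t)$ with $N\ge2$. Exactly one $\theta$ satisfies $g_U=G_U^\theta$, namely*

$$\theta=\Big(x,\ \frac{y-x}{N},\ \frac{z-y}{N^2}\Big),\tag{4}$$

*where $x=g_U(\partial_{11},\partial_{21})$, $y=g_U(\partial_{11},\partial_{12})$ and $z=g_U(\partial_{11},\partial_{11})$.*

*Proof.* Taking $R$ and the $Q^{(a)}$ to be permutation matrices, we may permute the entries of each row independently and then permute the rows. These embeddings fix $U$, so they preserve $g_U$. They can move any pair $(\partial_{ab},\partial_{cd})$ to one of the three pairs in the statement. Thus $g_U(\partial_{ab},\partial_{cd})$ equals $x$ for entries in different rows, $y$ for different entries in one row, and $z$ for the same entry. Now compare

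$$g_U(\partial_{ab},\partial_{cd})=x+(y-x)\,\delta_{ac}+(z-y)\,\delta_{ac}\delta_{bd}$$

with

$$G^\theta_U(\partial_{ab},\partial_{cd})=\alpha+N\beta\,\delta_{ac}+N^2\gamma\,\delta_{ac}\delta_{bd}.$$

All three kinds of pair occur since $N\ge2$, so the forms agree exactly when (4) holds. □

Splitting into equal parts takes a model with rational proportions to a constant model. We need the freedom to choose the size of the target.

**Proposition 3.** *Let $M$ have rational proportions and mass $t$. There is a positive integer $D$ such that, for every positive multiple $N$ of $D$, some embedding sends $M$ to $U_N(t)$.*

*Proof.* Let $D$ be a common denominator of the rational numbers $M_{a+}/t$ and $M_{ab}/M_{a+}$. Then

$$r_a=N\,M_{a+}/t,\qquad q_{ab}=N\,M_{ab}/M_{a+}$$

are positive integers with $\sum_a r_a=N$ and $\sum_b q_{ab}=N$ for each $a$. Hence there are splitting matrices with $N$ columns such that row $a$ of $R$ has $r_a$ entries equal to $1/r_a$, and row $b$ of $Q^{(a)}$ has $q_{ab}$ entries equal to $1/q_{ab}$. By (1), every entry of $f(M)$ has the form $M_{ab}/(r_aq_{ab})=t/N^2$. □

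### 4.2 The Characterization Theorem

The next two statements are Theorems 1 and 2 of Lebanon (2004).

**Theorem 1.** *Suppose that each $\mathbb{R}_+^{k\times m}$, $k\ge1$, $m\ge2$, carries a Riemannian metric, and that the resulting family $g$ is invariant. Then there are $A,B,C\in C^\infty(\mathbb{R}_+)$, independent of $k$ and $m$, such that*

$$g_M(\partial_{ab},\partial_{cd})=A(|M|)+\delta_{ac}\left(\frac{|M|}{|M_a|}B(|M|)+\delta_{bd}\frac{|M|}{M_{ab}}C(|M|)\right).\tag{5}$$

*Proof.* Let $\theta(t)=(A(t),B(t),C(t))$ be the triple that Proposition 2 assigns to $U_2(t)$. It is smooth in $t$ by (4). Formula (5) says that $g_M=G_M^{\theta(t)}$ for every model $M$ of mass $t$.

Fix $t>0$, and first let $M$ have mass $t$ and rational proportions. Applying Proposition 3 to both $M$ and $U_2(t)$, with a common $N\ge2$, gives two embeddings

$$M\ \longrightarrow\ U_N(t)\ \longleftarrow\ U_2(t).$$

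By Proposition 2, $g$ agrees with some $G^\eta$ at $U_N(t)$. Both families are invariant, so by (2) they also agree at $M$ and at $U_2(t)$. Uniqueness at $U_2(t)$ forces $\eta=\theta(t)$. Hence $g_M=G_M^{\theta(t)}$.

An arbitrary model $M$ of mass $t$ is a limit of models $tP/|P|$, where $P$ runs through positive rational matrices tending to $M$. These models have mass $t$ and rational proportions, so the equality extends to $M$ by continuity. □

**Theorem 2.** *Every family of metrics of the form (5) is invariant.*

*Proof.* Embeddings preserve mass. On the models of mass $t$ the family equals $G^{(A(t),B(t),C(t))}$, which satisfies (2) by Proposition 1. □

### 4.3 Normalized Conditional Models

Lebanon's corollary can be read directly from (3).

**Corollary 1.** *On the normalized $k\times m$ models, an invariant family of metrics restricts to a constant multiple of the product Fisher metric:*

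$$g_M(u,v)=k\,C(k)\sum_{a,b}\frac{u_{ab}v_{ab}}{M_{ab}}.$$

*Proof.* Normalized models have mass $k$, and vectors tangent to this submanifold have zero row sums. Only the last term of (3) remains. □

Invariance is assumed here on the full cones. As Montúfar, Rauh and Ay (2014) point out, an embedding that increases the number of rows does not preserve normalization.

## 5 Discussion

The proof shows why the answer contains three functions. Two entries of a matrix can lie in different rows, be distinct within one row, or coincide. Symmetry therefore leaves three parameters at a constant model. The total, the row sums and the individual entries supply three invariant forms, which exhaust these parameters.

Neither symmetry nor positive definiteness of the bilinear forms $g_M$ was used, and differentiability served only to make $A,B,C$ smooth. The same proof thus classifies all continuous invariant families of bilinear forms, with continuous $A,B,C$.

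The final limiting step cannot be replaced by algebra alone. Choose a $\mathbb{Q}$-linear map $\varphi:\mathbb{R}\to\mathbb{R}$ with $\varphi(1)=0$ and $\varphi(\sqrt2)=1$, and put

$$\ell_M(u)=\sum_{a,b}\varphi(M_{ab})\,\frac{u_{ab}}{M_{ab}}.$$

An embedding passes each ratio $u_{ab}/M_{ab}$ unchanged to the descendants of $(a,b)$, so additivity of $\varphi$ gives $\ell_{f(M)}(f(u))=\ell_M(u)$. Hence $G^{(0,0,1)}+\ell\otimes\ell$ is an invariant family of inner products. It agrees with $G^{(0,0,1)}$ at $U_2(1)$, but not at the $1\times2$ model $(\sqrt2-1,\ 2-\sqrt2)$ of the same mass. It is therefore not of the form (5), and every proof of Theorem 1 must use some regularity of the metric.
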